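# Stability of the Optimal Inverse Filter: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse filter lets a defender estimate an adversarial tracker's belief from the tracker's noisy actions. A guiding principle of the subject is that the inverse filter inherits stability from the forward filter. We determine the exact range of this principle for the optimal inverse filter. Let $r_k$ be the root-mean-square effect of the forward filter's initialization on its $k$-th action, in units of the defender's noise. If $\liminf_n \sum_{k\le n}r_k^2/\log n<8$, the optimal inverse filter forgets its prior, in time average and uniformly over all priors. The forward filter may be any measurable recursion, and no observability or small-gain condition is needed. The constant is sharp: we construct a scalar Kalman filter and an action map for which the limit equals $8$ and the inverse filter never recovers from a wrong prior. In particular, the critical forgetting rate is $\sqrt{8/k}$. Below the threshold, we also prove long-run consistency of inverse particle filters under vanishing model mismatch.

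## I. Introduction

A cognitive radar tracks a target and acts on its estimate. A target that knows its own trajectory and observes these actions can, in turn, estimate what the radar believes. Krishnamurthy and Rangaswamy [2] formulated this *inverse filtering* problem and derived its Bayesian solution. That solution is rarely computable, which led to the inverse extended Kalman filter (I-EKF) [3], the inverse unscented Kalman filter (I-UKF) [1] and the inverse particle filter (I-PF) [4].

The main guarantee of Singh, Mishra and Chattopadhyay [1] is an inheritance statement: a stable forward UKF gives a stable I-UKF, under further conditions. These conditions include bounds on the inverse filter's own covariance and on unknown matrices that absorb its linearization errors. The other non-linear Kalman-type inverse filters collected in [5] have guarantees of the same kind. This leaves open whether the forward filter alone can determine the stability of the inverse problem.

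For bounded error under a correct prior, the answer is trivial, because the defender can use its own state as an estimate. However, the defender does not know how the attacker was initialized. The substantive question is therefore: *if the forward filter forgets its initialization, must the optimal inverse filter forget its prior?* We show that the answer depends on the rate of forgetting, and we find the critical rate, including its constant.

### A. Prior Art

Van Handel [6] proved that a filter is stable when its signal is ergodic in total variation and its observations are non-degenerate. In inverse filtering, the signal is the internal state of another filter. This state often has singular transitions and does not converge in total variation; the variance of a Kalman filter (KF) with missed detections can live on a Cantor set [13].

The closest positive result is due to Tong and van Handel [7]. They allow singular signals under a local ergodicity hypothesis, which is verified through couplings with summable squared discrepancies. This corresponds to $\sum_k r_k^2<\infty$ below. On the negative side, weak ergodicity of the signal does not suffice [8]. Rebeschini and van Handel [9] found a stability transition in an infinite-dimensional model, with separate thresholds for the stable and unstable regimes. These works do not identify the critical rate.

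Our proof adapts the block coupling of Johansson, Öberg and Pollicott [10], with the geometric blocks of Berger, Conache, Johansson and Öberg [11]. The latter prove uniqueness for chains with infinite memory when $\limsup_n\sqrt n\,\mathrm{var}_n\log g<2$. That problem involves no conditioning. Here, the coupled systems must share the *entire* observation record, which a failed coupling attempt destroys. Lemma 2 overcomes this difficulty.

The entropy bound for predictors is classical [14]. Our example combines Blackwell's sign symmetry and a Peierls argument, both used in [9], with a hierarchy in the spirit of Dyson [12]. The passage from stability to long-run particle consistency is also well established [15].

### B. Our Contributions

**1) Inheritance of stability.** We define a memory index $\beta$ from the forward filter, the action map and the defender's noise covariance. The optimal inverse filter is stable whenever $\beta<8$.

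**2) Exact threshold.** We construct a system with $\beta=8$ whose optimal inverse filter is unstable. It is stable if and only if the defender's noise variance exceeds $1$.

**3) Generalizations.** We treat unbounded state spaces, non-Gaussian action channels, particle approximations and mismatched forward filters.

Sections II and III set up the problem, Section IV states the results, and Section V summarizes them. The theorems are proved in the appendices.

All spaces are standard Borel and all maps are Borel, so the suprema below are universally measurable. Logarithms are natural. We write $\pi(\varphi)=\int\varphi\,d\pi$, $\|u\|_A^2=u^TAu$ and $\|P-Q\|_{\mathcal G}=\sup_{B\in\mathcal G}|P(B)-Q(B)|$.

## II. System Model

The defender's state $x=\{x_k\}_{k\in\mathbb Z}$ is a stationary ergodic process, known to the defender. The attacker's observation $y_k$, the forward filter's internal state $z_k\in\mathcal Z$, and the defender's observation $a_k\in\mathbb R^{n_a}$ satisfy

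$$y_k=h(x_k,v_k),\qquad z_k=T(z_{k-1},y_k),\qquad a_k=g(z_k)+\epsilon_k. \tag{1}$$

The sequences $\{v_k\}$ and $\{\epsilon_k\}$ are i.i.d., with $\epsilon_k\sim\mathcal N(0,\Sigma_\epsilon)$ and $\Sigma_\epsilon\succ0$. They are independent of each other and of $(x,z_0)$.

For a forward EKF or UKF, $z_k=(\hat x_k,\Sigma_k)$ consists of the estimate and its covariance. For an optimal forward filter, $z_k$ is the posterior. Randomized filters are covered by including their random numbers in $v_k$ and $y_k$.

We work conditionally on $x$, write $\mathbb E_x$ for the average over $x$, and write $\mathbb E$ for the overall expectation. Let $z_k^{t,z}$ be the state at time $k$ of the forward filter started from $z$ at time $t$. Let $P_t^\mu$ be the law of the system started with $z_t\sim\mu$. We abbreviate $P_t^{\delta_z}$ to $P_t^z$ and $P_0^\mu$ to $P^\mu$, whose expectation is $\mathbb E^\mu$. Priors may depend on $x$.

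## III. Optimal Inverse Filter

### A. Recursion

Starting from $\pi_0^\nu=\nu$, the optimal inverse filter [2] computes

$$\pi_k^\nu(\varphi)\propto\int\mathbb E_v\big[\varphi(z_k^{k-1,z})\,\mathcal N\big(a_k;g(z_k^{k-1,z}),\Sigma_\epsilon\big)\big]\,\pi_{k-1}^\nu(dz). \tag{2}$$

The recursion is defined for every prior and every data record. Under $P^\nu$, it gives the conditional law of $z_k$ given $a_1,\dots,a_k$. The I-EKF, I-UKF and I-PF approximate (2).

### B. Memory of the Forward Filter

Feed the same observations to two copies of the forward filter, and set

$$\rho_{t,l}^2=\sup_{z,z'}\mathbb E_v\big\|g(z_{t+l}^{t,z})-g(z_{t+l}^{t,z'})\big\|^2_{\Sigma_\epsilon^{-1}},\qquad r_l^2=\mathbb E_x\rho_{0,l}^2. \tag{3}$$

**Definition 1 (Memory index).** The memory index of (1) is

$$\beta=\liminf_{n\to\infty}\frac1{\log n}\sum_{l=1}^n r_l^2. \tag{4}$$

**Definition 2 (Forgotten function).** For $\varphi:\mathcal Z\to[0,1]$, let $\sigma_{t,l}=\sup_{z,z'}\mathbb E_v|\varphi(z_{t+l}^{t,z})-\varphi(z_{t+l}^{t,z'})|$ and $\bar\sigma_l=\mathbb E_x\sigma_{0,l}$. The forward filter *forgets* $\varphi$ if $\bar\sigma_l\to0$.

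For example, suppose $g$ is Lipschitz in $\hat x_k$, and the two copies' estimates approach each other at rate $o(k^{-1/2})$ in the root-mean-square sense of (3). Then $\beta=0$ at every noise level, and every Lipschitz function of $\hat x_k$ with values in $[0,1]$ is forgotten.

If the state-transition function is bounded, as assumed in [1, Theorem 2], the UKF's first prediction lies in a bounded set. The suprema then effectively range over that set. Section IV-C treats unbounded models.

## IV. Performance Analyses

Suppose that $z_0\sim\mu$, while the defender uses the prior $\nu$. Define

$$d_k=\mathbb E^\mu\big|\pi_k^\mu(\varphi)-\pi_k^\nu(\varphi)\big|,\qquad \Delta_N=\mathbb E_x\sup_{\mu,\nu}\frac1N\sum_{k=1}^N d_k. \tag{5}$$

**Definition 3 (Stability).** The optimal inverse filter is *stable* if $\Delta_N\to0$ for every $\varphi$ that the forward filter forgets.

### A. Inheritance of Stability

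**Theorem 1 (Stability of the optimal inverse filter).** *If $\beta<8$, the optimal inverse filter is stable. If moreover $\sum_k r_k^2<\infty$, then $\mathbb E_x\sup_{\mu,\nu}d_k\to0$ for every forgotten $\varphi$.*

*Proof:* See Appendix A. ∎

The priors may be mutually singular. The second assertion lies in the square-summable regime of [7]. The first covers, in particular, every system with $\limsup_k k r_k^2<8$. For a stationary attacker, time averaging is unnecessary throughout the range $\beta<8$.

**Corollary 1.** *Let $\beta<8$ and let $\varphi$ be forgotten. Suppose (1) has a stationary solution on $\mathbb Z$ in which the noises after each time are independent of $x$ and of the past. Then*

$$\mathbb E\,\big|\mathbb E[\varphi(z_k)\mid x,a_{1:k},z_0]-\mathbb E[\varphi(z_k)\mid x,a_{1:k}]\big|\to0.$$

*Proof:* Shift time by $-k$. By the Markov property, the two terms become $\mathbb E[\varphi(z_0)\mid x,a_{\le0},z_{\le-k}]$ and $\mathbb E[\varphi(z_0)\mid x,a_{-k+1:0}]$. These are a bounded reverse martingale and a bounded martingale, so the displayed quantity has a limit. Its time average tends to zero by Theorem 1, applied with $\mu=\delta_{z_0}$ and with $\nu$ the law of $z_0$ given $x$. ∎

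**Remark 1 (Other action channels).** Suppose instead that $a_k$ has any positive conditional density given $z_k$, as with randomized discrete actions. Replace the squared norm in (3) by twice the relative entropy between the two action laws. Then Theorem 1 holds for $\beta<2$. Indeed, the proof uses Gaussianity only through (7), which holds for every channel with $\theta=c_0=1/2$ by the Bretagnolle–Huber and Pinsker inequalities [16, Ch. 2].

### B. Sharpness of the Threshold

Consider a target with state $x_k=(j_k,u_k)$. Its mode $j_k\in\{0,1,\dots\}$ increases by one with probability $p$ and otherwise resets to $0$. Its position follows $u_k=u_{k-1}/2+w_k$, where $w_k\sim\mathcal N(0,Q_k)$. Here $Q_k=1$ if $j_k=0$, and $Q_k=3$ otherwise.

The attacker observes the mode. Independent fair signs $s_k$ determine whether it detects the target ($s_k=1$) or misses it ($s_k=-1$). A detection returns $u_k$ in standard Gaussian noise. The attacker's Bayesian filter is a scalar KF, which coincides with the EKF and UKF. Its variance satisfies

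$$\Sigma_{k|k-1}=\tfrac14\Sigma_{k-1}+Q_k,\qquad 
\Sigma_k=\begin{cases}\Sigma_{k|k-1}/(1+\Sigma_{k|k-1}),&s_k=1,\\ \Sigma_{k|k-1},&s_k=-1.\end{cases} \tag{6}$$

We take $z_k=(j_k,\hat u_k,\Sigma_k)$ with $\Sigma_k\in[0,4]$. This forward filter is exponentially stable: the variance contracts by $1/4$ per step, and the mean recursion has coefficient at most $1/2$.

Let $\varphi=\mathbf 1\{\Sigma<0.9\}$. It indicates a detection at the current step, so it is forgotten after one step. Let $\mu^\pm$ be the point masses at $(j_0,0,\Sigma_0^\pm)$, where $\Sigma_0^\pm$ results from (6) with $s_k=\pm1$ for all $k\le0$. These priors say that the attacker has always, or never, detected the target before.

**Theorem 2 (Exact stability transition).** *For every $\delta\in(0,1)$, there exist $p\in(0,1)$ and a bounded scalar action map $g(j,\Sigma)$, smooth in $\Sigma$ for each $j$, with the following properties.*

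**(a)** *For $\Sigma_\epsilon=1$, we have $\beta=8$ and $\limsup_k k r_k^2\le8+\delta$.*

**(b)** *The optimal inverse filter is stable if and only if $\Sigma_\epsilon>1$.*

**(c)** *For $\Sigma_\epsilon\le1$, the priors $\mu^\pm$ give the same law of actions, and yet*

$$\mathbb E\big[\,|\pi_k^{\mu^+}(\varphi)-\pi_k^{\mu^-}(\varphi)|\;\big|\;j_k=0\,\big]\ge1-\delta\qquad\text{for every }k\ge1.$$

*Proof:* See Appendix B. ∎

Thus the wrongly initialized defender keeps confusing detections with misses, with high confidence, and the data cannot reveal the error. Improving the defender's sensor moves this system from the stable regime to the unstable one.

**Remark 2 (Meaning of sharpness).** Theorem 2 shows that $\beta<8$ cannot be weakened even to $\beta\le8$. Particular systems with larger $\beta$ may still be stable. The action map in Theorem 2 is not Lipschitz uniformly in the mode. By Theorem 1, this is unavoidable when the forward filter forgets exponentially.

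### C. Unbounded State Spaces

In linear models, the supremum in (3) is typically infinite. We then restrict it to increasing sets $\mathcal K_1\subset\mathcal K_2\subset\cdots\subset\mathcal Z$ and fix $z_*\in\mathcal K_1$.

**Theorem 3 (Localized stability).** *We have $N^{-1}\sum_{k\le N}\mathbb E_x d_k\to0$ under the following conditions.*

**C1.** *With the suprema restricted to $\mathcal K_i$, the function $\varphi$ is forgotten for each $i$, and the memory indices satisfy $\sup_i\beta_i<8$.*

**C2.** *$\vartheta_i:=\sup_{k\ge0}\mathbb E_x[P^\nu(z_k\notin\mathcal K_i)+P^{z_*}(z_k\notin\mathcal K_i)]\to0$.*

**C3.** *$\mu\le C\nu$ for a constant $C$.*

*Proof:* See Appendix C. ∎

Condition **C3** asks for a conservative initialization. For fixed non-degenerate Gaussian priors, it holds when the defender's covariance is strictly larger than the true one.

### D. Particle Approximation and Model Mismatch

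Suppose that the defender uses maps $(T_i,g_i)$ in place of $(T,g)$, for instance because it misjudges the attacker's UKF scaling parameter. It runs a bootstrap filter $\tilde\pi_k^i$ from an arbitrary prior. Each step draws $N_i$ independent particles from the predicted law and weights them by the likelihood of $a_k$. Let $z_l^{0,z,i}$ be the state produced by $T_i$.

**Theorem 4 (Long-run consistency).** *Let $\beta<8$, let $\varphi$ be forgotten, and let $N_i\to\infty$. Assume the following.*

**C4.** *The maps $g$ and $g_i$ are bounded by a common constant.*

**C5.** *For each $l\ge1$, as $i\to\infty$,*
$$\mathbb E_x\sup_z\mathbb E_v\big[\|g_i(z_l^{0,z,i})-g(z_l^{0,z})\|+|\varphi(z_l^{0,z,i})-\varphi(z_l^{0,z})|\big]\to0.$$

*Then, for every true prior $\mu$,*

$$\lim_{i\to\infty}\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\big|\tilde\pi_k^i(\varphi)-\pi_k^\mu(\varphi)\big|=0.$$

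*Proof:* See Appendix D. ∎

The number of particles needed for a given long-run accuracy is therefore independent of the horizon.

## V. Summary

The optimal inverse filter inherits stability from an arbitrary forward filter whenever the memory index is below $8$. Inheritance can fail at $8$, even for an exponentially stable KF. Below the threshold, small sampling and modeling errors do not accumulate on average. These results concern the Bayesian recursion and its consistent approximations; they do not bound the Gaussian approximation error of the I-UKF. We leave open whether time averaging is needed for singular priors when $\sum_k r_k^2=\infty$.

## Appendix A: Proof of Theorem 1

After whitening, we may assume $\Sigma_\epsilon=I$. Fix $\beta<\beta'<\gamma<8$, a number $\theta\in(1/8,1/\gamma)$, and a state $z_*$. Call a time $t$ *$n$-good* if $\sum_{l\le n}\rho_{t,l}^2\le\gamma\log n$.

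### A. Preliminaries to the Proof

Let $\Omega$ be the path space of $z_0,(v_k,z_k,a_k)_{k\ge1}$, with natural filtration $\mathcal F_k$. For $k\ge m\ge0$, put

$$\mathcal A_k=\sigma(a_1,\dots,a_k),\qquad \mathcal G_{m,k}=\mathcal A_k\vee\sigma(v_{k-m+1},\dots,v_k),\qquad D(m,k)=\|P^\mu-P^\nu\|_{\mathcal G_{m,k}}.$$

Thus $D(0,k)$ compares the actions alone. The main task, completed in Lemma 4, is to show that revealing the last $m$ noises hardly increases this distance.

A finite measure on $\Omega$ is *$t$-fresh* if, given $\mathcal F_t$, its later coordinates have law $P_t^{z_t}$. Such a measure is also $k$-fresh for $k\ge t$. The property is preserved by mixtures, non-negative differences, and multiplication by bounded non-negative $\mathcal F_t$-measurable functions.

The *overlap* of two finite measures on a $\sigma$-field $\mathcal G$ is

$$\langle R^1,R^2\rangle_{\mathcal G}=\inf_{B\in\mathcal G}\{R^1(B)+R^2(B^c)\}.$$

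It decreases as $\mathcal G$ grows, and equals $1-\|R^1-R^2\|_{\mathcal G}$ for probability measures. We use two further facts.

**(O1)** There are $\mathcal G$-measurable $\phi^i\in[0,1]$ such that $\phi^1R^1=\phi^2R^2$ on $\mathcal G$, with mass $\langle R^1,R^2\rangle_{\mathcal G}$. To obtain them, take the minimum of the two densities on $\mathcal G$.

**(O2)** If $C^1=C^2$ on $\mathcal G$, then $\langle R^1+C^1,R^2+C^2\rangle_{\mathcal G}=\langle R^1,R^2\rangle_{\mathcal G}+C^1(\Omega)$.

Finally, two Gaussian laws with identity covariance and means at squared distance $E$ have overlap $2\bar\Phi(\sqrt E/2)$, where $\bar\Phi$ is the standard normal tail. Since $\theta>1/8$, there is $c_0>0$ such that, in every dimension,

$$\text{overlap}\ge c_0e^{-\theta E},\qquad \text{total variation}\le\tfrac12\sqrt E,\qquad \text{relative entropy}=\tfrac12E. \tag{7}$$

Fix an integer $\lambda\ge2$ with $c_0\lambda^{1-\theta\gamma}\ge4$.

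**Lemma 1 (One coupling attempt).** *Given $m\ge1$, the following holds for all sufficiently large $n$. For every $n$-good $t$ and all $z,z'$, there is a coupling of $P_t^z$ and $P_t^{z'}$ with common noises $v$, and a duration $\tau\in[1,n]$, such that:*

**(a)** *For each $l\ge0$, both marginals of the coupling restricted to $\{\tau>l\}$ are $(t+l)$-fresh.*

**(b)** *$\sum_{l\ge m}\mathbb P(\tau>l,\ a_{t+1:t+l}=a'_{t+1:t+l})\ge\mathbb E\tau/(2\lambda)$, where $\mathbb P$ and $\mathbb E$ refer to the coupling.*

*The construction is measurable in $(z,z')$.*

*Proof:* Divide the lags into the blocks $(0,\lambda],(\lambda,\lambda^2],\dots$. In each block, first draw the common noises. Given these, draw the two Gaussian action vectors from their maximal coupling, using new randomness.

Let $q_j$ be the probability that the actions agree in the first $j$ blocks, and let $U_j=q_j\lambda^j$, with $U_0=1$. By (7) and Jensen's inequality,

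$$q_j\ge c_0^j\exp\Big(-\theta\sum_{l\le\lambda^j}\rho_{t,l}^2\Big).$$

For $J_1=\lfloor\log_\lambda n\rfloor$, this gives $U_{J_1}\ge(c_0\lambda)^{J_1}\lambda^{-\theta\gamma(J_1+1)}\ge4^{J_1}/\lambda$.

Let $J$ be the least maximizer of $2^{-j}U_j$ over $0\le j\le J_1$. Then $U_j\le2^{j-J}U_J$ for $j\le J$. Also, $\lambda^J\ge U_J\ge2^{J_1}/\lambda\ge2m$ for large $n$, so $J\ge1$.

Let $\tau$ be the end of the first block with disagreeing actions, capped at $\lambda^J$. The event $\{\tau>l\}$ is decided at the last block boundary not exceeding $l$. Given both paths up to that boundary, each marginal follows the model. This proves (a).

For (b), we have $\mathbb E\tau\le\sum_{j<J}q_j\lambda^{j+1}\le\lambda U_J$. The left side of (b) is at least $q_J(\lambda^J-m)\ge U_J/2$. ∎

After a failed attempt, the two action records differ, so the same pair of paths cannot try again. We instead release both paths and match the idle mass anew. Keeping enough mass idle guarantees that paths with identical records remain available.

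**Lemma 2 (Scheduling the attempts).** *Let $m,n$ be as in Lemma 1, and let $H\ge n$. Let $R^1,R^2$ be $t$-fresh, and put $\omega=\langle R^1,R^2\rangle_{\mathcal A_{t+H}}$. If $G_t$ is the number of $n$-good times in $[t,t+H-n]$, then*

$$\sum_{k=t+m}^{t+H}\langle R^1,R^2\rangle_{\mathcal G_{m,k}}\ge\frac{\omega G_t}{4\lambda}.$$

*Proof:* We construct finite measures $\Gamma_s$, $s\ge t$, on pairs of paths. Each describes attempts started at time $s$. For $k\ge s$, let $B_{s,k}^i$ be the $i$-th marginal of $\Gamma_s$ restricted to $\{s+\tau>k\}$. By Lemma 1(a), it will be $k$-fresh. We maintain

$$\sum_{s\le k}B_{s,k}^i\le R^i,\qquad i=1,2. \tag{8}$$

Suppose $\Gamma_s$ has been constructed for $s<k$. Since $B_{s,k}^i$ decreases in $k$, the idle measures $I^i=R^i-\sum_{s<k}B_{s,k}^i$ are non-negative. They are also $k$-fresh. The busy mass $b=\sum_{s<k}B_{s,k}^i(\Omega)$ does not depend on $i$, and

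$$\langle I^1,I^2\rangle_{\mathcal A_k}\ge\omega-2b.$$

Set $\Gamma_k=0$ unless $k\le t+H-n$, $k$ is $n$-good, and $b<\omega/2$. In that case, (O1) and rescaling give $\mathcal A_k$-measurable $\phi^i\in[0,1]$ such that $\phi^1I^1=\phi^2I^2$ on $\mathcal A_k$, with mass $\omega/2-b$.

Couple these two measures up to time $k$ so that they have the same actions and are conditionally independent given those actions. Continue from $(z_k,z_k')$ with Lemma 1. This defines $\Gamma_k$. By freshness, $B_{k,k}^i=\phi^iI^i$, so (8) holds.

At each of the $G_t$ good times $k$, we now have $\sum_{s\le k}\Gamma_s(s+\tau>k)\ge\omega/2$. Summing over $k$ gives

$$\sum_s\int\tau\,d\Gamma_s\ge\omega G_t/2.$$

Let $S_{s,k}$ be the event that $s+m\le k<s+\tau$ and the actions agree up to time $k$. The two marginals of $\sum_s\mathbf 1_{S_{s,k}}\Gamma_s$ agree on $\mathcal G_{m,k}$. By (8), they are dominated by $R^1$ and $R^2$. Hence $\langle R^1,R^2\rangle_{\mathcal G_{m,k}}\ge\sum_s\Gamma_s(S_{s,k})$. Sum over $k$ and apply Lemma 1(b). ∎

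Put $p_0=1-\beta'/\gamma$ and $\alpha=p_0/(8\lambda)$. The constant $\alpha$ does not depend on $m$, so the next estimate can be iterated across scales.

**Lemma 3 (Contraction).** *For all $m\ge1$ and $\varepsilon>0$, there are integers $M\ge m$ and $H$, and a stationary sequence $\xi_t(x)\ge0$ with $\mathbb E_x\xi_t\le\varepsilon$, such that for all $\mu,\nu$ and $t\ge M$,*

$$\frac1H\sum_{k=t+1}^{t+H}D(m,k)\le(1-\alpha)D(M,t)+\alpha D(0,t+H)+\xi_t. \tag{9}$$

*Proof:* Choose $n$ for which Lemma 1 applies and $\sum_{l\le n}r_l^2\le\beta'\log n$. By Markov's inequality, a time is $n$-good with probability at least $p_0$. The ergodic theorem gives $H\ge n$ such that $G_t<p_0H/2$ has probability at most $\varepsilon/2$.

Next choose $M\ge m$ with $\sum_{l=M+1}^{M+H}r_l^2\le\varepsilon^2/16$. This is possible, since otherwise the sums in (4) would grow at least linearly. Set

$$\eta_t=\frac12\Big(\sum_{l=M+1}^{M+H}\rho_{t-M,l}^2\Big)^{1/2},\qquad \xi_t=4\eta_t+\mathbf 1\{G_t<p_0H/2\}.$$

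Then $\mathbb E_x\xi_t\le\varepsilon$. We may assume $G_t\ge p_0H/2$, because otherwise (9) is trivial.

Write $P^1=P^\mu$ and $P^2=P^\nu$. Define $\tilde P^i$ by running $P^i$ through time $t$, overwriting the coordinate $z_t$ with $z_t^{t-M,z_*}$, and then continuing with the model. This measure is $t$-fresh and equals $P^i$ on $\mathcal G_{M,t}$. The noises after time $t-M$ are independent of $z_{t-M}$. Hence (7) and Jensen's inequality give $\|\tilde P^i-P^i\|\le\eta_t$ on $\sigma(v_k,a_k:k\le t+H)$.

Apply (O1) on $\mathcal G_{M,t}$ to obtain $C^i=\phi^i\tilde P^i$ of mass $1-D(M,t)$. Under both measures, $z_t$ is the same function of the last $M$ noises. Therefore $C^1=C^2$ on $\mathcal G_{M,t}\vee\sigma(v_k,a_k:k>t)$. This $\sigma$-field contains $\mathcal A_{t+H}$ and every $\mathcal G_{m,k}$ with $k>t$.

The remainders $R^i=\tilde P^i-C^i$ are $t$-fresh. By (O2), for $t<k\le t+H$,

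$$D(m,k)\le D(M,t)-\langle R^1,R^2\rangle_{\mathcal G_{m,k}}+2\eta_t. \tag{10}$$

In the same way, $\omega=\langle R^1,R^2\rangle_{\mathcal A_{t+H}}\ge D(M,t)-D(0,t+H)-2\eta_t$. By Lemma 2, the overlaps in (10) have average at least $\alpha\omega$. Averaging (10) over $k$ gives (9). ∎

**Lemma 4 (Reduction to the actions).** *For all $m\ge1$ and $\varepsilon>0$, there are an integer $L$, deterministic probability weights $(w_k)_{m\le k\le L}$, and $\zeta(x)\ge0$ with $\mathbb E_x\zeta\le\varepsilon$, such that for all $\mu,\nu$,*

$$\sum_k w_kD(m,k)\le D(0,L)+\zeta.$$

*Proof:* We prove by induction on $r$ that the statement holds for every $m$ with the bound $\mathbb E_x\zeta\le(1-\alpha)^r+\varepsilon/2$. For $r=0$, take $L=m$ and $\zeta=1$.

For the inductive step, apply Lemma 3 with tolerance $\alpha\varepsilon/2$ to obtain $M,H,\xi$. Let $L',w',\zeta'$ be given by the inductive hypothesis for $M$. Average (9) over $t$ with the weights $w'_t$. Since $D(0,\cdot)$ is non-decreasing, the statement follows with

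$$L=L'+H,\qquad w=w'*\mathrm{Unif}\{1,\dots,H\},\qquad \zeta=(1-\alpha)\zeta'+\sum_t w'_t\xi_t.$$

Here $\mathbb E_x\zeta\le(1-\alpha)^{r+1}+\varepsilon/2$. Taking $r$ large completes the proof. ∎

### B. Proof of the Theorem

Let $\varsigma$ be the sign of $\pi_k^\mu(\varphi)-\pi_k^\nu(\varphi)$. It is $\mathcal A_k$-measurable, so

$$d_k=(\mathbb E^\mu-\mathbb E^\nu)\big[\varsigma\,(\varphi(z_k)-\pi_k^\nu(\varphi))\big].$$

Replacing $z_k$ by $z_k^{k-m,z_*}$ changes each expectation by at most $\sigma_{k-m,m}$. The new integrand is $\mathcal G_{m,k}$-measurable and lies in $[-1,1]$. Thus

$$d_k\le2D(m,k)+2\sigma_{k-m,m}. \tag{11}$$

Under $P^\mu$ and given $\mathcal A_t$, the future has law $P_t^{\pi_t^\mu}$. We may therefore apply (11) and Lemma 4 from time $t$, with the priors $\pi_t^\mu$ and $\pi_t^\nu$. This gives

$$\sum_k w_kd_{t+k}\le2\,\mathbb E^\mu\delta_t+\zeta_t,\qquad \mathbb E_x\zeta_t\le2\varepsilon+2\bar\sigma_m. \tag{12}$$

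Here $\zeta_t$ depends only on $x$, and $\delta_t$ is the total variation distance between the two predictive laws of $a_{t+1:t+L}$.

Let $\mathcal I_t$ be the relative entropy of $P^\mu$ with respect to $P^\nu$ on $\mathcal A_t$. The chain rule, joint convexity and (7) give $\mathcal I_{t+n}-\mathcal I_t\le\frac12\sum_{l\le n}\rho_{t,l}^2$ for every $n$. Hence

$$\limsup_N\frac1N\,\mathbb E_x\sup_{\mu,\nu}\mathcal I_N\le\inf_n\frac1{2n}\sum_{l\le n}r_l^2=0.$$

Pinsker's inequality gives $2(\mathbb E^\mu\delta_t)^2\le\mathcal I_{t+L}-\mathcal I_t$. Consequently,

$$\frac1N\sum_{t<N}\mathbb E^\mu\delta_t\le\Big(\frac{L\,\mathcal I_{N+L}}{2N}\Big)^{1/2}. \tag{13}$$

Average (12) over $0\le t<N$. Its left side differs from $N^{-1}\sum_{k\le N}d_k$ by at most $L/N$. Therefore $\limsup_N\Delta_N\le2\varepsilon+2\bar\sigma_m$. Letting $\varepsilon\to0$ and $m\to\infty$ proves stability.

Now suppose $\sum_l r_l^2<\infty$, and choose $M\ge m$ with $\sum_{l>M}r_l^2\le\varepsilon^2$. The derivation of (10) applies with this $M$ and $H=\infty$. It gives $D(m,k)\le D(M,t)+2\eta_t$ for all $k>t\ge M$, with $\mathbb E_x\eta_t\le\varepsilon/2$.

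Average this over $t$ with the weights of Lemma 4 for $M$, and use (11). For every $k>L$, we find that $d_k$ is at most $2D(0,L)$ plus a function of $x$ with mean at most $4\varepsilon+2\bar\sigma_m$. Restarting at each time in $[0,N)$ and using (13), we obtain, for $k\ge N+L$,

$$\mathbb E_x\sup_{\mu,\nu}d_k\le\Big(\frac{2L}{N}\,\mathbb E_x\sup_{\mu,\nu}\mathcal I_{N+L}\Big)^{1/2}+4\varepsilon+2\bar\sigma_m.$$

The right side can be made arbitrarily small. ∎

## Appendix B: Proof of Theorem 2

### A. Construction of the Action Map

Choose $p\in(0,1)$ such that $\ell:=\log(1/p)\le\delta/3$. The stationary law of the mode is $\varpi_j=(1-p)p^j$. For a small $W_0\in(0,1)$, to be chosen later, set

$$W_{-1}=1,\qquad W_j=\frac{W_0\,p^j}{(j+1)^2},\qquad A_j=\Big(2\log\frac{W_{j-1}}{W_j}\Big)^{1/2}.$$

Then $A_j^2\to2\ell$ and $\exp(-\frac12\sum_{j\le M}A_j^2)=W_M$.

A *frame* is a maximal run of modes $0,1,2,\dots$. Its *sign* is the value of $s$ at its first time. In mode $j$, the action will reveal the product of two signs: that of the current frame, and that of the last earlier frame which reached mode $j$.

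Define the symbols $c_k=(\mathbf 1\{j_k=0\},s_k)$, so that (6) reads $\Sigma_k=\psi_{c_k}(\Sigma_{k-1})$. The four maps $\psi_c$ are injective. They send $[0,4]$ onto the disjoint intervals

$$[\tfrac12,\tfrac23],\qquad[\tfrac34,\tfrac45],\qquad[1,2],\qquad[3,4].$$

Given $j$, read the symbols backward from time $k$. Stop at the first $t<k-2j$ encountered such that $t$ is a reset and $t+1,\dots,t+j$ are not, and output $A_js_{k-j}s_t$. If no such $t$ is found within $L_j$ symbols, stop and output $0$. The integers $L_j$ are chosen below.

The possible words $(c_k,c_{k-1},\dots)$ read by this rule form a finite prefix-free set. Their intervals $\psi_{c_k}\circ\psi_{c_{k-1}}\circ\cdots([0,4])$ are therefore compact and pairwise disjoint. Let $g(j,\cdot)$ equal the output on each interval, and extend it smoothly with $|g(j,\cdot)|\le A_j$.

### B. Forgetting Rate

**Claim 1.** *Let $F_j(l)$ be the probability that no frame both starts and reaches mode $j$ within $l$ given consecutive times. Then $F_j(l)\le(1-\varpi_j)^{(l-j)_+}$.*

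*Proof:* The reset indicators are i.i.d. The pattern of one reset followed by $j$ non-resets has probability $\varpi_j$, and two occurrences cannot overlap. For $l>j$, the probability that the first occurrence ends at time $l$ is therefore

$$F_j(l-1)-F_j(l)=\varpi_jF_j(l-j-1)\ge\varpi_jF_j(l-1).$$

Iterating proves the claim. ∎

Let $\Sigma_\epsilon=1$ and $j_k=j$. If some frame starts and reaches mode $j$ within $[1,k-j-1]$, the rule reads only symbols at positive times. The action then does not depend on $z_0$. Otherwise, two initializations give actions that differ by at most $2A_j$. By Claim 1,

$$r_k^2\le4\sum_jA_j^2\varpi_j(1-\varpi_j)^{(k-2j-1)_+}\le4\sum_jB_j\varpi_je^{-k\varpi_j}, \tag{14}$$

where $B_j=A_j^2e^{(2j+1)\varpi_j}\to2\ell$. The number of indices $j$ with $n\varpi_j\ge1$ is $\ell^{-1}\log n+O(1)$. Hence

$$\sum_{k\le n}r_k^2\le4\sum_jB_j\min(1,n\varpi_j)=(8+o(1))\log n,$$

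and so $\beta\le8$.

As a function of real $j$, the quantity $k\varpi_je^{-k\varpi_j}$ is unimodal, with integral $1/\ell$ and maximum $1/e$. Its sum over integers is thus at most $1/\ell+1/e$. Each fixed term tends to zero as $k\to\infty$, so (14) gives

$$\limsup_k kr_k^2\le8\ell\,(1/\ell+1/e)\le8+\delta.$$

### C. Decoding the Detections

**Claim 2.** *The constants $W_0$ and $L_j$ can be chosen as follows. Under the prior $\mu^+$, for every $\Sigma_\epsilon\le1$ and $k\ge1$, some function $\hat s_k$ of the modes and $a_{1:k}$ satisfies $\mathbb P(\hat s_k\ne s_k\mid j_k=0)\le\delta/2$.*

*Proof:* Condition on the modes, with $j_k=0$. Let $b_t$ be the sign of the frame containing time $t$, so $b_t=1$ for $t\le0$.

Build a forest on $\{1,\dots,k\}$. The parent of $t$ is the first later time with mode $j_t+1$, provided that time is at most $k$. Call the times $l$ with $j_l=0$ *leaves*, and label them by $e_l=b_lb_{l-1}$. The product of all labels is $s_k$.

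The ancestor of a leaf $l$ in mode $j$ is the first time from $l$ onward with that mode. Hence the leaves below a node $t$ are exactly those in $(t^-,t]$, where $t^-$ is the previous time with mode $j_t$. The product of their labels telescopes to $\Pi_t(e)=b_tb_{t^-}$. Consequently,

$$a_t=\chi_tA_{j_t}\Pi_t(e)+\epsilon_t,$$

where $\chi_t\in\{0,1\}$ indicates that the reading rule succeeded. It depends only on the modes.

Let $\hat e$ maximize $\sum_{t=1}^k\chi_tA_{j_t}a_t\Pi_t(\hat e)$, and put $\hat s_k=\prod_l\hat e_l$. Call a node $t$ *wrong* if $\Pi_t(\hat e)\ne\Pi_t(e)$.

If $\hat s_k\ne s_k$, some root is wrong. Every wrong node that is not a leaf has a wrong child. Thus there is a leaf $l$ whose entire path to its root is wrong. Flipping $\hat e_l$ corrects this path and changes no other node. By maximality,

$$\sum_{t\in\mathrm{path}(l)}\chi_tA_{j_t}a_t\Pi_t(e)\le0.$$

For fixed $l$, this sum is $\mathcal N(S_l,\Sigma_\epsilon S_l)$, where $S_l=\sum_{t\in\mathrm{path}(l)}\chi_tA_{j_t}^2$. It is non-positive with probability at most $e^{-S_l/2}$.

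The path has modes $0,\dots,M$, where $M=\max_{l\le t\le k}j_t$. If all its $\chi_t$ equal $1$, then $e^{-S_l/2}=W_M$. If $J$ is its highest mode with $\chi_t=0$, then $e^{-S_l/2}\le W_M/W_J$.

We now average over the modes. Let $E_{l,M}$ be the event that $j_l=0$ and $\max_{l\le t\le k}j_t=M$. Let $X_{l,J}$ be the event that $j_l=0$ and the reading rule fails at the first time from $l$ onward with mode $J$.

By stationarity, $\mathbb P(X_{l,J})$ does not depend on $l$. It tends to zero as $L_J\to\infty$, because an earlier frame reaching mode $J$ exists almost surely. Choose $L_J$ so that $\mathbb P(X_{l,J})\le(2^{-J}W_J)^2$. The union bound and the Cauchy–Schwarz inequality give

$$\begin{aligned}
\mathbb P(\hat s_k\ne s_k,\ j_k=0)&\le\sum_{M\ge0}W_M\sum_{l=1}^k\Big[\mathbb P(E_{l,M})+\sum_{J\ge0}\frac{\mathbb P(E_{l,M}\cap X_{l,J})}{W_J}\Big]\\
&\le3\sum_{M\ge0}W_M\sum_{l=1}^k\sqrt{\mathbb P(E_{l,M})}.
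\end{aligned}$$

Since $\mathbb P(E_{l,M})\le F_{M+1}(k-l+1)$, Claim 1 bounds the inner sum by $M+1+2/\varpi_{M+1}\le C_pp^{-M}$, where $C_p$ depends only on $p$. The total is at most $3C_pW_0\sum_M(M+1)^{-2}$. Choose $W_0$ to make this at most $(1-p)\delta/2$, and then choose the $L_J$ as above. ∎

### D. Proof of the Theorem

The actions are unchanged when all signs $s_t$, $t\in\mathbb Z$, are reversed. Given the modes, this reversal exchanges the laws of the signs under $\mu^+$ and $\mu^-$. Hence the two priors give the same law of actions, and $\pi_k^{\mu^-}(\varphi)=1-\pi_k^{\mu^+}(\varphi)$. On $\{j_k=0\}$, it follows that

$$\big|\pi_k^{\mu^+}(\varphi)-\pi_k^{\mu^-}(\varphi)\big|=\big|\mathbb E^{\mu^+}[s_k\mid a_{1:k}]\big|\ge\mathbb E^{\mu^+}[s_k\hat s_k\mid a_{1:k}].$$

Claim 2 now proves (c), and hence instability for $\Sigma_\epsilon\le1$. For $\Sigma_\epsilon>1$, the memory index is at most $8/\Sigma_\epsilon<8$, so Theorem 1 completes (b). At $\Sigma_\epsilon=1$, instability and Theorem 1 force $\beta\ge8$, which completes (a). ∎

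## Appendix C: Proof of Theorem 3

Choose $\sup_i\beta_i<\beta'<\gamma<8$, so that $\lambda$ and $\alpha$ do not depend on $i$. Fix $\mathcal K=\mathcal K_i$, restrict the suprema over states to $\mathcal K$, and put $o_k=(P^\mu+P^\nu)(z_k\notin\mathcal K)$. Appendix A changes in four places.

1. Lemma 1 holds for $z,z'\in\mathcal K$. In Lemma 2, multiply the idle measures by $\mathbf 1\{z_k\in\mathcal K\}$ before matching them. At time $k$, replace $\omega$ by $\omega-(R^1+R^2)(z_k\notin\mathcal K)$. The lower bound loses at most $(4\lambda)^{-1}\sum_{k=t}^{t+H-1}(R^1+R^2)(z_k\notin\mathcal K)$.

2. In Lemma 3, the remainders are dominated by $\tilde P^1$ and $\tilde P^2$, under which $z_k=z_k^{t-M,z_*}$ for $k\ge t$. After division by $H$, the preceding loss is bounded by a stationary function of $x$ with mean at most $\vartheta_i$. Also, $\eta_t$ increases by $o_{t-M}$, which adds $4o_{t-M}$ to (9).

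3. In Lemma 4, these extra terms have total weight at most $\sum_r(1-\alpha)^r=1/\alpha$. Inequality (11) gains $o_{k-m}$.

4. After restarting at time $t$, the term $o_k$ becomes $P^\mu(z_{t+k}\notin\mathcal K\mid\mathcal A_t)+P^\nu(z_{t+k}\notin\mathcal K\mid\mathcal A_t)$. By **C3**, $P^\mu\le CP^\nu$, so its mean is at most $2C\vartheta_i$. The same domination gives $\mathcal I_N\le\log C$, which we use in (13).

Averaging (12) now gives

$$\limsup_N\frac1N\sum_{k\le N}\mathbb E_xd_k\le2\varepsilon+2\bar\sigma_m+\Big[\frac2\alpha+2C\Big(1+\frac8\alpha\Big)\Big]\vartheta_i.$$

Let $\varepsilon\to0$ and $m\to\infty$, and then $i\to\infty$. ∎

## Appendix D: Proof of Theorem 4

Take $\Sigma_\epsilon=I$, and let $B$ be the bound in **C4**. Fix $n$, and let $t$ be a multiple of $n$. Let $\pi'_{t+l}$ and $\pi''_{t+l}$ be the exact recursions started from $\tilde\pi_t^i$, with maps $(T,g)$ and $(T_i,g_i)$, respectively.

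Given $\mathcal A_t$ and the particles up to time $t$, the future has law $P_t^{\pi_t^\mu}$. The uniformity over priors in (5) therefore gives

$$\frac1n\sum_{l=1}^n\mathbb E\big|\pi_{t+l}^\mu(\varphi)-\pi'_{t+l}(\varphi)\big|\le\Delta_n.$$

Put $V=\max_{l\le n}\|\epsilon_{t+l}\|$ and $c=\exp(BV+2B^2)$. In this block, the likelihood factors $\exp(a_k^Tg-\|g\|^2/2)$ lie in $[1/c,c]$. They are $c(V+2B)$-Lipschitz in $g$.

Both $\pi'_{t+l}(\varphi)$ and $\pi''_{t+l}(\varphi)$ are ratios of integrals of products of these factors, against the same law of $(z_t,v)$. The denominators are at least $c^{-n}$. Their difference is thus at most a finite function of $V$ times the sum, over lags up to $n$, of the time-$t$ suprema in **C5**.

Next, let $e_l=\sup_{|f|\le1}\tilde{\mathbb E}|\tilde\pi_{t+l}^i(f)-\pi''_{t+l}(f)|$, where $\tilde{\mathbb E}$ averages only over the sampling after time $t$. Prediction does not increase this error, sampling adds at most $N_i^{-1/2}$, and reweighting multiplies it by at most $2c^2$. Hence $e_0=0$ and $e_l\le2c^2(e_{l-1}+N_i^{-1/2})$.

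These two error bounds tend to zero in probability as $i\to\infty$, and their laws do not depend on $t$. The errors themselves are at most $1$. Thus $\sup_t\max_{l\le n}\mathbb E|\tilde\pi_{t+l}^i(\varphi)-\pi'_{t+l}(\varphi)|\to0$. Summing over blocks bounds the upper limit in Theorem 4 by $\Delta_n$, which tends to zero by Theorem 1. ∎
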